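\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\operatornamewithlimits{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\DE}{\textsf{CountDistinct}}
\newcommand{\selection}{\textsf{Selection}}

\title{On Shuffle Differential Privacy\\ and the Message Cost of Central Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
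\maketitle

\begin{abstract}
Given enough anonymous messages, the shuffle model of differential privacy can emulate any central mechanism. We ask how many messages each of the $n$ users has to send. Our lower bounds allow any number of rounds, messages of any length and unlimited non-anonymous communication, and they do not assume robustness.
\begin{itemize}
\item For sensitivity-one functions of \emph{one bit per user}, there is a sharp threshold at $H_\eps\, n/\log_2 n$ messages per user, where $H_\eps$ is the binary entropy of $1/(1+e^\eps)$. Below it, some function requires error $\Omega(n)$. Above it, every function has a two-round protocol with a private transcript and error $O(1)$.
\item For symmetric sensitivity-one functions over an alphabet of size $d\le n$, the worst-case error remains $\Omega(\min(n,d/\eps))$ up to $\Theta(d/\log n)$ messages per user.
\item Learning a random class of $2^K$ concepts over a domain of size $d$ takes $\Omega(\sqrt{dK}/\eps)$ samples up to $\Theta(K/\log(d/\eps))$ messages per user, whereas $O(K/\eps)$ samples suffice centrally. This is an exponential separation even when the number of messages is an arbitrary polynomial in the length of an example.
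\end{itemize}
For constant $\eps$, single-message protocols match the last two bounds up to logarithmic factors. The domination method of Chen, Ghazi, Kumar and Manurangsi needs inputs that are too long to fit in the messages, and ours does not. We show that the likelihood function of every transcript lies in a low-dimensional algebraic family, and that a random code fools the whole family.
\end{abstract}

\section{Introduction}

Two basic facts make central differential privacy (DP)~\cite{DMNS06} a general-purpose tool. Every function of sensitivity one can be released with error $O(1/\eps)$, and every class of $2^K$ concepts can be learned from $O(K/\eps)$ samples~\cite{MT07,KLNRS11}. The \emph{shuffle} model~\cite{IKOS06,BEM17,CSUZZ19,EFM19} replaces the trusted curator by an anonymous channel. Its main cost is the number $k$ of messages that a user sends through this channel. We study how large $k$ must be for these two facts to survive.

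Chen, Ghazi, Kumar and Manurangsi~\cite{CGKM21} proved lower bounds for general $k$-message protocols by showing that their randomizers are \emph{dominated}. Informally, $k$ messages carry only $O(k\log n)$ bits about the input of their sender. Beimel et al.~\cite{BHNS20} gave a related argument based on mutual information. Both arguments become vacuous once the input is shorter than $k\log n$ bits.

Chen et al.\ asked for lower bounds with an unbounded number of messages, and for lower bounds with interaction. Without a bound on $k$ there is no separation from the central model: every central mechanism can be emulated in two rounds~\cite{BHNS20}, and even in one~\cite{BEGI25}. What remains is the price of this emulation. For instance, could a number of messages polynomial in the length of a user's own input always suffice? We show that it cannot, even with interaction.

Throughout, a \emph{$k$-message protocol} may have any number of rounds, and different users may run different programs. Each user sends at most $k$ anonymous messages in total, of any length, and any number of non-anonymous ones. Only the transcript has to be DP (see Definition~\ref{def:model}). This class contains the public-coin $k$-message protocols of~\cite{CGKM21}, and for $k=0$ it is the fully interactive local model.

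\subsection{Sensitivity versus Error}

Vadhan~\cite[Open Problem 9.6]{Vad17} asked whether a function of sensitivity one can require error $\omega(\sqrt n)$ in the local model. Chen et al.\ answered this with the number of distinct elements, \DE. It requires error $\Omega(n)$ in the non-interactive local model, and error $\tilde\Omega(n)$ with one shuffled message when $\delta$ is quasi-polynomially small. They also showed that its error drops to $\tilde O(\sqrt n)$ once several messages are allowed.

\subsubsection{Lower Bounds for Multi-Message Protocols}

Our main result is that the linear gap persists up to a nearly linear number of messages per user. Let $h$ be the binary entropy function and let
\[
H_\eps:=h\Big(\frac{1}{1+e^{\eps}}\Big).
\]
All logarithms are in base two. We say that a protocol has error $t$ if, on every dataset, its output is within $t$ of the true value with probability at least $0.99$.

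\begin{theorem}\label{thm:lb}
For all constants $\eps>0$ and $\eta\in(0,1)$ there is $\alpha>0$ such that the following holds for all large $n$. There is a function $f\colon\{0,1\}^n\to\R$ of sensitivity one that no $(\eps,\alpha)$-DP $k$-message protocol with
\[
k\le(1-\eta)\,H_\eps\,\frac{n}{\log n}
\]
computes with error $\alpha n$. The same holds for a symmetric function $f\colon\{0,1,\dots,n\}^n\to\R$.
\end{theorem}

The symmetric version is the relevant one when all users run the same randomizer. There, $f$ is half the distance from the set of distinct nonzero inputs to a fixed family of sets. For the family $\{\emptyset\}$, this distance is just the number of distinct nonzero inputs.

For smaller alphabets we obtain the following bound.

\begin{theorem}\label{thm:alphabet}
There are constants $c,C>0$ such that the following holds for $n\ge2$, $\eps\in(0,1]$ and $C\log n\le d\le n$. There is a symmetric function $f\colon\{0,1,\dots,d\}^n\to\R$ of sensitivity one that no $(\eps,c\eps)$-DP $k$-message protocol with $k\le cd/\log n$ computes with error $c\cdot\min(n,d/\eps)$.
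\end{theorem}

For constant $\eps$, one message per user already gives error $O(\min(n,d\log(2/\delta)))$, by evaluating $f$ on a noisy histogram (Proposition~\ref{prop:hist}). In the worst case, the remaining messages and the interaction therefore gain at most a logarithmic factor.

\subsubsection{A Matching Protocol}

The number of messages in Theorem~\ref{thm:lb} is optimal, including its leading constant.

\begin{theorem}\label{thm:ub}
For all constants $\eps,\eta>0$ and all large $n$, every $f\colon\{0,1\}^n\to\R$ of sensitivity one is computed with error $O(1)$ by a two-round public-coin $(\eps,2^{-\Omega(n)})$-DP $k$-message protocol with $k\le(1+\eta)H_\eps\,n/\log n$.
\end{theorem}

Thus the worst-case error falls from the order of the trivial bound to the order of the central one as $k$ crosses $H_\eps\,n/\log n$.

\subsection{Lower Bounds for Learning and Selection}

A \emph{concept} over the domain $[d]$ is a vector $\theta\in\{0,1\}^d$. Each user holds an independent example $(z,\theta_z)$ with $z$ uniform in $[d]$. A protocol \emph{learns} a class $\calC$ if, for every $\theta\in\calC$, it outputs with probability at least $0.99$ a vector within Hamming distance $d/10$ of $\theta$. Privacy is required on all datasets in $([d]\times\{0,1\})^n$.

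\begin{theorem}\label{thm:learning}
There are constants $c,C>0$ such that the following holds. Let $\eps\in(0,1]$, and let $d,K$ be positive integers with $C\log(d/\eps)\le K\le d/20$. Let $\calC$ consist of $2^K$ independent uniformly random concepts. With probability $1-2^{-\Omega(d)}$, every $(\eps,1/n)$-DP $k$-message protocol with $k\le cK/\log(d/\eps)$ that learns $\calC$ has
\[
n\ge\frac{\sqrt{dK}}{10\,\eps}.
\]
\end{theorem}

For example, fix $\eps$ and any positive integer $a$, and take $d=2^b$ and $K=b^{a+2}$. An example has $b+1$ bits, and a curator needs $O(b^{a+2})$ of them. A shuffle protocol needs $2^{b/2}$ examples even if every user sends $b^a$ messages. By comparison, the bound $\Omega(2^{b/(k+1)})$ of~\cite{CGKM21} for learning $b$-bit parities becomes trivial at $k=b$.

For constant $\eps$, Theorem~\ref{thm:learning} is nearly tight in both of its parameters. A single message per user suffices to learn every class of size $2^K$ from $\tilde O(\sqrt{dK})$ samples (Proposition~\ref{prop:learner}). With $O(K\log d)$ messages and two rounds, $O(K)$ samples suffice (Section~\ref{sec:ub}).

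In the \selection{} problem, each user holds a vector in $\{0,1\}^D$. The goal is to find a coordinate whose sum is within $n/10$ of the largest. This problem stays hard even when the inputs have very short descriptions.

\begin{cor}\label{cor:selection}
Let $\eps,d,K,k$ be as in Theorem~\ref{thm:learning}, and let $D=2^K$. There is a set of at most $2d$ vectors in $\{0,1\}^D$ such that, for $CK\le n<\sqrt{dK}/(10\eps)$, no $(\eps,1/n)$-DP $k$-message protocol solves \selection{} with probability $0.99$ on inputs from this set.
\end{cor}

In particular, the same bound holds for answering $D$ counting queries over a universe of size $2d$, all to within $n/20$.

\paragraph{Related Work.} Lower bounds with no restriction on $k$ are known for one-round \emph{robust} protocols, which must stay private when many users drop out~\cite{BCJM21,CU21}. Asi et al.~\cite{AFNNTZ26} prove a lower bound for \selection{} against adaptive algorithms that use only Gaussian aggregation and account for privacy by composition. These results do not apply to general shuffle protocols. For those, we know of no earlier linear error bound, and no earlier exponential separation, in which the number of messages exceeds the input length.

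The closest counting argument that we know is that of Boyle et al.~\cite{BJPY18}. They show that computing a random function of $n$ bits over point-to-point channels forces some party to communicate nearly $n$ bits. In our model communication is free and every function is easy without privacy, so protocols cannot be counted by their size.

\subsection{Discussions and Open Questions}

\begin{itemize}
\item \textbf{One Round, and Curious Users.} The protocol of Theorem~\ref{thm:ub} has two rounds, and one of its users learns the dataset. Its purpose is to show that Theorem~\ref{thm:lb} is optimal in the model where we prove it. Our lower bounds also hold for one-round protocols and for protocols that are private against other users. We do not determine the threshold in those settings.
\item \textbf{Explicit Functions.} Our hard functions and classes are random. For interactive protocols this seems hard to avoid: the Boolean-input function of Theorem~\ref{thm:lb} must have circuit size $\Omega(n^2/\log^2n)$ (Proposition~\ref{prop:circuits}). An explicit example for one-round protocols would be interesting.
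\end{itemize}

\subsection{Organization}

Section~\ref{sec:overview} outlines the proofs, and Section~\ref{sec:prelim} gives the definitions and the results that we cite. Section~\ref{sec:main} develops the general method. We apply it to sensitivity-one functions in Section~\ref{sec:functions} and to learning in Section~\ref{sec:learning}. Section~\ref{sec:ub} proves Theorem~\ref{thm:ub}. The single-message protocols are in Appendix~\ref{app:single}.

\section{Overview of Techniques}\label{sec:overview}

\paragraph{Counting Likelihood Functions.} A transcript contains at most $nk$ anonymous messages, so there are at most $(en)^k$ candidates for the set sent by a given user. Chen et al.\ take a union bound over these candidates to limit what one user can convey. We use the same number as a \emph{dimension}.

Fix a transcript $\tau$ and view its probability as a function of the dataset. It is a sum, over all assignments of the messages to the users, of a product with one factor per user. The protocol enters only through the values of these factors, and there are at most $P=n|\calX|(en)^k$ of them, where $\calX$ is the input domain. Hence all likelihood functions, over all transcripts of all protocols, come from a few fixed polynomial maps with $P$ parameters. After normalization and rounding, Warren's theorem leaves only $2^{P\cdot\mathrm{poly}(n)}$ of them. Counting sign patterns to prove communication lower bounds goes back to Alon, Frankl and R\"odl~\cite{AFR85}.

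\paragraph{Dominated Transcripts.} Let the dataset be uniform in $\{0,1\}^n$. As observed by McGregor et al.~\cite{MMPRTV10}, privacy makes each bit unpredictable given the transcript and the other bits. So the dataset keeps about $H_\eps n$ bits of entropy. The likelihood of a typical transcript then exceeds its average over datasets by a factor of at most $\Lambda\approx2^{(1-H_\eps)n}$. This is domination in the sense of~\cite{CGKM21}, applied on average and to the whole transcript.

\paragraph{The Hard Distribution.} Choose a random code $\calC$ with somewhat more than $\Lambda P$ words. By a union bound, every normalized likelihood function, truncated at $\Lambda$, has nearly the same average on $\calC$ as on the cube. So no private protocol can tell a random codeword from a uniform dataset, even if it was designed with $\calC$ in mind. For one fixed channel this is the soft covering lemma~\cite{Wyn75,Cuf16}, and the dimension bound makes it hold for all protocols at once.

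If $k\log n$ is below $H_\eps n$ by a constant factor, then $\Lambda P$ is exponentially smaller than $2^n$. Most datasets are then at distance $\Omega(n)$ from $\calC$, and the distance to $\calC$ is our hard function.

\paragraph{Learning.} Here the cube is the set of all concepts. Flipping one value of the concept affects each user with probability only $1/d$. The transcript is therefore roughly $(n\eps/d)$-DP as a function of the concept, and $\log\Lambda$ is about $n^2\eps^2/d$. When $\Lambda P\ll2^K$, the two halves of a random class are indistinguishable.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[t]_+=\max(t,0)$, and $\dist$ for the Hamming distance. Two datasets in $\calX^n$ are \emph{neighbors} if they differ in one entry. A function has \emph{sensitivity one} if its values on neighbors differ by at most one. For distributions $Q,Q'$ on a countable set and $\Lambda\ge1$, the hockey stick divergence is
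\[
D_\Lambda(Q\|Q'):=\sum_\tau[Q(\tau)-\Lambda Q'(\tau)]_+ .
\]
In particular, $D_1(Q\|Q')=\|Q-Q'\|_{TV}$. A map $x\mapsto Q_x$ is \emph{$(\eps,\delta)$-DP} if $D_{e^\eps}(Q_x\|Q_{x'})\le\delta$ for all neighbors $x,x'$. Equivalently, $Q_x(E)\le e^\eps Q_{x'}(E)+\delta$ for every event $E$. For datasets at distance $m$, the same then holds with parameters $(m\eps,me^{m\eps}\delta)$. This is called group privacy.

\subsection{The Interactive Shuffle Model}

The following model is essentially that of~\cite{BHNS20}, with privacy required only against an observer of the transcript.

\begin{definition}\label{def:model}
User $i\in[n]$ holds an input $x_i$ from a finite set $\calX$ and a private random tape $r_i$. The tapes are independent. In each round, user $i$ computes a \emph{signed} message and a finite multiset of \emph{anonymous} messages from $i$, $x_i$, $r_i$ and the transcript so far. Messages are arbitrary finite strings. The signed messages are appended to the transcript with the names of their senders. The union of the multisets is appended without names.

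With probability one, the protocol stops after finitely many rounds, at a time determined by the transcript. Its output is a randomized function of the transcript. It is a \emph{$k$-message protocol} if no user ever sends more than $k$ anonymous messages in total. It is \emph{$(\eps,\delta)$-DP} if the map from the dataset to the distribution of the transcript is $(\eps,\delta)$-DP.
\end{definition}

Public coins are modeled by a signed message of user $1$ in a preliminary round, which we do not count. Several parallel shufflers are modeled by tagging the messages.

\subsection{Useful Results}

\begin{lemma}[\cite{War68}; see \cite{GJ95}]\label{lem:warren}
Let $G_1,\dots,G_s$ be real polynomials of degree at most $n$ in $P$ variables. As $w$ ranges over $\R^P$, the vector of signs of $G_1(w),\dots,G_s(w)$ takes at most $(8ens)^P$ values in $\{-,0,+\}^s$.
\end{lemma}

The usual statement is the bound $(8ens/P)^P$ for $s\ge P$. The case $s<P$ follows by repeating a polynomial.

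We also use the following standard lower tail bound, which follows from $e^{-t}\le1-t+t^2/2$ for $t\ge0$. If $Y_1,\dots,Y_N$ are independent copies of a bounded random variable $Y\ge0$, then
\begin{equation}\label{eq:tail}
\Pr\Big[\frac1N\sum_iY_i<\Ex Y-\gamma\Big]\le\exp\Big(-\frac{N\gamma^2}{2\Ex Y^2}\Big).
\end{equation}

Finally, we need the summation protocol of Ishai et al.~\cite{IKOS06}, as analyzed by Balle et al.\ (see also~\cite{GMPV20}).

\begin{lemma}[{\cite[Corollary 3.1]{BBGN19b}}]\label{lem:ikos}
Let $n\ge19$ and $\sigma\ge1$, and suppose that $k=\big\lceil\frac{2\sigma+\log q}{\log n-\log e}+1\big\rceil\ge3$. There is a one-round $k$-message protocol on inputs $v_1,\dots,v_n\in\Z_q$ whose transcript determines $\sum_iv_i$. Its transcripts on any two inputs with the same sum are within total variation distance $2^{-\sigma}$.
\end{lemma}

\section{Random Codes Fool Dominated Transcripts}\label{sec:main}

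In this section we fix $n$, $k$ and $\calX$, and set
\[
P:=n\,|\calX|\,(en)^k .
\]

\subsection{Transcript Likelihoods Have Few Parameters}

\begin{lemma}\label{lem:poly}
There are polynomials $F_{m,x}$ of degree at most $n$ in $P$ variables, indexed by $m\in\{0,\dots,nk\}$ and $x\in\calX^n$, with the following property. For every $k$-message protocol and every transcript $\tau$, there are $m$ and $w\in\R^P$ such that
\[
\Pr[\text{the transcript on $x$ is }\tau]=F_{m,x}(w)\qquad\text{for all }x\in\calX^n.
\]
\end{lemma}

\begin{proof}
Introduce a variable $w_{i,\xi,S}$ for each $i\in[n]$, $\xi\in\calX$ and $S\subseteq[m]$ with $|S|\le k$. Since $\sum_{j\le k}\binom{nk}{j}\le(en)^k$, there are at most $P$ variables. Define
\[
F_{m,x}(w):=\sum_{\substack{S_1\sqcup\dots\sqcup S_n=[m]\\ |S_1|,\dots,|S_n|\le k}}\ \prod_{i=1}^n w_{i,x_i,S_i}.
\]

Fix a protocol and a transcript $\tau$. If $\tau$ has probability zero on every dataset, take $w=0$. Otherwise, tag each anonymous message of $\tau$ with its round. List the tagged messages, with repetitions, as $a_1,\dots,a_m$, and let $T$ be their multiset. Note that $m\le nk$.

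For a sub-multiset $T'$ of $T$, let $E_i(\xi,T')$ be the following event. When user $i$ has input $\xi$ and is shown the successive prefixes of $\tau$, it sends the signed messages that $\tau$ attributes to it, and its tagged anonymous messages form exactly $T'$. This event depends only on $r_i$.

By induction on the rounds, the execution on $x$ produces $\tau$ if and only if $E_1(x_1,T_1),\dots,E_n(x_n,T_n)$ all hold for some decomposition $T=T_1+\dots+T_n$. In that case $T_i$ is what user $i$ actually sends, so the decomposition is unique and $|T_i|\le k$. Since the tapes are independent,
\[
\Pr[\text{the transcript on $x$ is }\tau]=\sum_{\substack{T_1+\dots+T_n=T\\ |T_1|,\dots,|T_n|\le k}}\ \prod_{i=1}^n\Pr[E_i(x_i,T_i)].
\]

It remains to account for repeated messages. Write $T'!$ for the product of the factorials of the multiplicities in $T'$, and $T_S$ for the multiset $\{a_j:j\in S\}$. Each decomposition $(T_1,\dots,T_n)$ arises from exactly $T!/\prod_iT_i!$ ordered partitions $(S_1,\dots,S_n)$. So it suffices to set $w_{i,\xi,S}=T_S!\cdot\Pr[E_i(\xi,T_S)]$, and then to divide the variables with $i=1$ by $T!$.
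\end{proof}

\subsection{Soft Covering for All Protocols at Once}

Let $\Theta=\{0,1\}^d$, and fix a distribution $\nu_\theta$ on $\calX^n$ for each $\theta\in\Theta$. For a protocol $\Pi$, let $\Pi_\theta$ be the distribution of its transcript on a dataset drawn from $\nu_\theta$. For a list $\calC$ of elements of $\Theta$, let $\Pi_\calC$ be the average of $\Pi_\theta$ over the list. In particular, $\Pi_\Theta$ is the average over the whole cube. The quantity
\[
\beta_\Lambda(\Pi):=\Ex_{\theta\leftarrow\Theta}D_\Lambda(\Pi_\theta\|\Pi_\Theta)
\]
measures how far the transcript is, on average, from being dominated by $\Pi_\Theta$.

\begin{theorem}\label{thm:cover}
There is an absolute constant $C_0$ such that the following holds. Let $1\le\Lambda\le2^d$, and let $\calC$ be a list of
\[
N\ge C_0\,\Lambda\,P\,(d+\log n)
\]
independent uniform elements of $\Theta$. With probability at least $1-2^{-d}$ over $\calC$, every $k$-message protocol $\Pi$ satisfies
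\[
\|\Pi_\calC-\Pi_\Theta\|_{TV}\le\beta_\Lambda(\Pi)+0.02 .
\]
\end{theorem}

\begin{proof}
Let $\gamma=0.01$. For a protocol $\Pi$ and a transcript $\tau$ with $\Pi_\Theta(\tau)>0$, define $g_{\Pi,\tau}\colon\Theta\to[0,\Lambda]$ by rounding
\[
\min\big(\Pi_\theta(\tau)/\Pi_\Theta(\tau),\,\Lambda\big)
\]
down to a multiple of $\gamma$. Let $\calG$ be the set of all functions that arise in this way from $k$-message protocols. This set does not depend on $\calC$.

\paragraph{Bounding $|\calG|$.} Let $G_{m,\theta}=\Ex_{x\leftarrow\nu_\theta}F_{m,x}$ and $G_m=\Ex_{\theta}G_{m,\theta}$. These are polynomials of degree at most $n$ in $P$ variables. By Lemma~\ref{lem:poly}, each pair $(\Pi,\tau)$ has some $m$ and $w$ such that $\Pi_\theta(\tau)=G_{m,\theta}(w)$ for all $\theta$, and hence $\Pi_\Theta(\tau)=G_m(w)$. The function $g_{\Pi,\tau}$ is determined by the signs at $w$ of the polynomials
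\[
G_{m,\theta}-j\gamma\,G_m\qquad(\theta\in\Theta,\ \ j=1,\dots,\lfloor\Lambda/\gamma\rfloor).
\]
For each $m$ there are at most $100\cdot4^d$ of them. Lemma~\ref{lem:warren} gives
\[
|\calG|\le(nk+1)\,(800\,e\,n\,4^d)^P=2^{O(P(d+\log n))}.
\]

\paragraph{Choosing $\calC$.} Write $g(\calC)$ and $g(\Theta)$ for the averages of $g$ over $\calC$ and over $\Theta$. Every $g\in\calG$ has $g(\Theta)\le1$ and $0\le g\le\Lambda$, so $\Ex_\theta g(\theta)^2\le\Lambda$. By~\eqref{eq:tail} and a union bound,
\begin{equation}\label{eq:good}
g(\calC)\ge g(\Theta)-\gamma\qquad\text{for all }g\in\calG,
\end{equation}
except with probability $|\calG|\exp(-N\gamma^2/(2\Lambda))$. This is at most $2^{-d}$ when $C_0$ is large enough.

\paragraph{Final Bound.} Assume~\eqref{eq:good}. Fix $\Pi$ and $\tau$ with $\Pi_\Theta(\tau)>0$, and let $g=g_{\Pi,\tau}$. Then
\begin{align*}
\Pi_\calC(\tau)&\ge\Pi_\Theta(\tau)\,g(\calC)\ \ge\ \Pi_\Theta(\tau)\,(g(\Theta)-\gamma)\\
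&\ge\Ex_\theta\min\big(\Pi_\theta(\tau),\Lambda\Pi_\Theta(\tau)\big)-2\gamma\,\Pi_\Theta(\tau)\\
&=\Pi_\Theta(\tau)-\Ex_\theta[\Pi_\theta(\tau)-\Lambda\Pi_\Theta(\tau)]_+-2\gamma\,\Pi_\Theta(\tau).
\end{align*}
Summing over $\tau$, we get $\sum_\tau[\Pi_\Theta(\tau)-\Pi_\calC(\tau)]_+\le\beta_\Lambda(\Pi)+2\gamma$.
\end{proof}

\subsection{Private Transcripts Are Dominated on Average}

So far we have not used privacy. It enters through the next lemma, in which neighbors are vectors of $\Theta$ that differ in one bit.

\begin{lemma}\label{lem:dominated}
Suppose that $\theta\mapsto\Pi_\theta$ is $(\eps,\delta)$-DP. Then the following hold:
\begin{enumerate}
\item For $\rho>0$ and $\Lambda=2^{(1-H_\eps+2\rho)d}$, we have $\beta_\Lambda(\Pi)\le\delta/\rho+3/(\rho^2d)$.
\item For every $\Lambda>1$, we have $\beta_\Lambda(\Pi)\le(d\eps^2/4+d\delta+1)/\log\Lambda$.
\end{enumerate}
\end{lemma}

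\begin{proof}
Draw $\theta$ uniformly and $\tau$ from $\Pi_\theta$. Let $L_j=-\log\Pr[\theta_j\mid\theta_{<j},\tau]$. By Bayes' rule,
\[
\iota:=\log\frac{\Pi_\theta(\tau)}{\Pi_\Theta(\tau)}=d-\sum_{j=1}^dL_j ,
\]
and clearly $\beta_\Lambda(\Pi)\le\Pr[\iota>\log\Lambda]$. Let $u_j=\min_{b}\Pr[\theta_j=b\mid\theta_{<j},\tau]$, so that $\Ex[L_j\mid\theta_{<j},\tau]=h(u_j)$. We first show that
\begin{equation}\label{eq:entropy}
\Ex\,[H_\eps-h(u_j)]_+\le\delta .
\end{equation}

Let $p=1/(1+e^\eps)$ and $a_b(v)=\Pr[\theta_j=b,\ (\theta_{<j},\tau)=v]$. Averaging the privacy guarantee over the other bits of $\theta$ gives $\sum_v[a_b(v)-e^\eps a_{1-b}(v)]_+\le\delta/2$ for $b\in\{0,1\}$. Therefore
\[
\Ex\,[p-u_j]_+=\sum_{b,v}[p\,a_b(v)-(1-p)\,a_{1-b}(v)]_+\le p\,\delta .
\]
Since $h$ is concave and increasing on $[0,1/2]$, we have $[H_\eps-h(u_j)]_+\le(H_\eps/p)\,[p-u_j]_+$. This proves~\eqref{eq:entropy}.

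\paragraph{Proof of Item (1).} By~\eqref{eq:entropy} and Markov's inequality, $\sum_jh(u_j)\ge(H_\eps-\rho)d$ except with probability $\delta/\rho$. The variables $L_j-h(u_j)$ are martingale differences with respect to $(\tau,\theta_{\le j})$. Each has variance at most $2\max_{0<u\le1}u\log^2u<3$. By Chebyshev's inequality, their sum is at least $-\rho d$ except with probability $3/(\rho^2d)$. Outside these two events, $\iota\le\log\Lambda$.

\paragraph{Proof of Item (2).} The inequality $h(p)\ge4p(1-p)$ gives $1-H_\eps\le\tanh^2(\eps/2)\le\eps^2/4$. Hence $\Ex\iota\le d(\eps^2/4+\delta)$ by~\eqref{eq:entropy}. Also $\Ex[-\iota]_+\le\Ex2^{-\iota}\le1$. The claim follows from Markov's inequality applied to $[\iota]_+$.
\end{proof}

\section{Lower Bounds for Functions of Sensitivity One}\label{sec:functions}

In this section, each $\nu_\theta$ is concentrated on a single dataset $x(\theta)$. Theorems~\ref{thm:lb} and~\ref{thm:alphabet} both follow from the next lemma.

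\begin{lemma}\label{lem:code}
For all $\eps>0$ and $\eta\in(0,1)$ there are $\alpha,C_1>0$ such that the following holds. Suppose that
\[
d\ge C_1\log(2n|\calX|)\qquad\text{and}\qquad k\log(en)\le(1-\eta)H_\eps d .
\]
Then for every map $\theta\mapsto x(\theta)\in\calX^n$ there is a nonempty list $\calC$ of elements of $\Theta$ with the following property. No $k$-message protocol $\Pi$ for which $\theta\mapsto\Pi_\theta$ is $(\eps,\alpha)$-DP estimates $\dist(\theta,\calC)$ with error $\alpha d$ on all the datasets $x(\theta)$.
\end{lemma}

\begin{proof}
Let $\rho=\eta H_\eps/5$, and choose $0<\alpha\le\rho/100$ with $h(2\alpha)\le\rho/2$. Set
\[
\Lambda=2^{(1-H_\eps+2\rho)d}\le2^d\qquad\text{and}\qquad N=\lceil2^{(1-\rho)d}\rceil .
\]
By assumption $(en)^k\le2^{(H_\eps-5\rho)d}$. So, for $C_1$ large enough,
\[
\frac{N}{\Lambda\,(en)^k}\ge2^{2\rho d}\ge C_0\,n\,|\calX|\,(d+\log n).
\]
Fix a list $\calC$ of length $N$ that satisfies the conclusion of Theorem~\ref{thm:cover}. By Item (1) of Lemma~\ref{lem:dominated}, every $k$-message protocol with the stated privacy has
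\[
\|\Pi_\calC-\Pi_\Theta\|_{TV}\le0.01+\frac{3}{\rho^2d}+0.02\le0.1 .
\]

On the other hand, the fraction of $\Theta$ within distance $2\alpha d$ of $\calC$ is at most
\[
N\,2^{(h(2\alpha)-1)d}\le2\cdot2^{-\rho d/2}\le0.01 .
\]
Suppose that $\Pi$ has error $\alpha d$, and consider the event that its output is at most $\alpha d$. This event has probability at least $0.99$ under $\Pi_\calC$ and at most $0.02$ under $\Pi_\Theta$, a contradiction.
\end{proof}

To obtain symmetric functions, we encode $\theta$ in the histogram, as in the symmetrization of~\cite{CGKM21}. Let $m\ge1$ be an integer with $md\le n$, and let $\calX=\{0,\dots,d\}$. Reserve $m$ users for each $j\in[d]$. In the dataset $x^m(\theta)$ these users hold $j\cdot\theta_j$, and all remaining users hold $0$. For any $x\in\calX^n$, let $n_j(x)$ be the number of entries equal to $j$, and define
\[
f^m_\calC(x):=\frac12\,\min_{\theta'\in\calC}\ \sum_{j=1}^d\big|\min(n_j(x),m)-m\theta'_j\big| .
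\]
This function is symmetric. Changing one entry changes at most two of the counts, each by one, so it has sensitivity one. Moreover,
\begin{equation}\label{eq:scale}
f^m_\calC(x^m(\theta))=\frac m2\,\dist(\theta,\calC).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $d=n$ and $k=\lfloor(1-\eta)H_\eps n/\log n\rfloor$. For large $n$ we have $k\log(en)\le(1-\eta/2)H_\eps n$, so Lemma~\ref{lem:code} applies with $\eta/2$ in place of $\eta$. For the first claim, use $x(\theta)=\theta$ and $f=\dist(\cdot,\calC)$. For the second, use $x(\theta)=x^1(\theta)$ and $f=f^1_\calC$. In both cases neighbors in $\Theta$ are mapped to neighboring datasets. By~\eqref{eq:scale}, both claims hold with the constant $\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alphabet}]
Let $m=\min(\lfloor n/d\rfloor,\lfloor1/\eps\rfloor)$, so that $md\ge\frac12\min(n,d/\eps)$. Apply Lemma~\ref{lem:code} to the map $x^m$, with privacy parameter $1$, with $\eta=1/2$ and with $k=\lfloor cd/\log n\rfloor$. Its hypotheses hold when $C$ is large and $c$ is small.

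If $\Pi$ is $(\eps,c\eps)$-DP, then $\theta\mapsto\Pi_\theta$ is $(1,ec)$-DP by group privacy. Take $c\le\alpha/4$. By~\eqref{eq:scale}, $\Pi$ cannot compute $f^m_\calC$ with error $\alpha md/2$, which is at least $c\cdot\min(n,d/\eps)$.
\end{proof}

\section{Lower Bounds for Learning and \selection}\label{sec:learning}

We now let $\calX=[d]\times\{0,1\}$, and let $\nu_\theta$ give every user an independent example of the concept $\theta$. The next lemma is a form of amplification by sampling~\cite{KLNRS11}.

\begin{lemma}\label{lem:amplify}
Let $\eps\le1$ and $2n\eps\le d$. If $\Pi$ is an $(\eps,\delta)$-DP protocol on $n$ users, then $\theta\mapsto\Pi_\theta$ is $(2n\eps/d,\,3n\delta/d)$-DP.
\end{lemma}

\begin{proof}
Let $\theta$ and $\theta'$ differ only at $j$, and fix an event $E$. We switch the users from $\theta$ to $\theta'$ one at a time. Consider the step for user $i$. Let $A$ and $A'$ be the probabilities of $E$ before and after this step, and let $A_\xi$ be its probability when the input of user $i$ is fixed to $\xi$.

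Let $A_{\min}=\min_\xi A_\xi$, so that $A_{\min}\le A'$. By privacy, $A_\xi\le e^\eps A_{\min}+\delta$ for every $\xi$. Hence
\[
A-A'=\frac{A_{(j,\theta_j)}-A_{(j,\theta'_j)}}{d}\le\frac{(e^\eps-1)A_{\min}+\delta}{d}\le\frac{2\eps A'+\delta}{d}.
\]
The $n$ steps together give $\Pi_\theta(E)\le e^{2n\eps/d}\,(\Pi_{\theta'}(E)+n\delta/d)$, and $e^{2n\eps/d}\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Set
\[
n_0=\Big\lfloor\frac{\sqrt{dK}}{10\eps}\Big\rfloor,\qquad k=\Big\lfloor\frac{cK}{\log(d/\eps)}\Big\rfloor,\qquad\Lambda=2^{K/2}.
\]
Taking $C$ large, we may assume that $K\ge800$. Split $\calC$ into two lists $\calC_0,\calC_1$ of length $2^{K-1}$. Since $n_0\le d/\eps$, for small $c$ and large $C$ we have
\[
C_0\cdot\Lambda\cdot2d\,n_0\,(en_0)^k\cdot(d+\log n_0)\le2^{K-1}.
\]
So both lists satisfy the conclusion of Theorem~\ref{thm:cover} for $n_0$ users, except with probability $2\cdot2^{-d}$. By Hoeffding's inequality, all pairwise distances in $\calC$ exceed $d/4$, except with probability $4^Ke^{-d/8}=2^{-\Omega(d)}$. Fix a class with these properties.

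Let $\Pi$ be an $(\eps,1/n)$-DP $k$-message protocol on $n\le n_0$ users. Lemma~\ref{lem:amplify} and Item (2) of Lemma~\ref{lem:dominated} give
\[
\beta_\Lambda(\Pi)\le\frac{n^2\eps^2/d+3+1}{K/2}\le\frac{K/100+4}{K/2}\le0.03 .
\]
Adding $n_0-n$ silent users does not change the distributions $\Pi_\theta$. Thus $\Pi_{\calC_0}$ and $\Pi_{\calC_1}$ are both within distance $0.05$ of $\Pi_\Theta$, and
\begin{equation}\label{eq:halves}
\|\Pi_{\calC_0}-\Pi_{\calC_1}\|_{TV}\le0.1 .
\end{equation}

Suppose that $\Pi$ learns $\calC$. Its output is then within distance $d/10$ of $\calC_0$ with probability at least $0.99$ under $\Pi_{\calC_0}$, and at most $0.01$ under $\Pi_{\calC_1}$. This contradicts~\eqref{eq:halves}, so every learner has $n>n_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:selection}]
Take the class fixed in the previous proof. Map an example $(z,y)$ to the vector indexed by $\calC$ that has a one at $\theta$ exactly when $\theta_z=y$. The coordinate of the target concept has sum $n$. By Hoeffding's inequality, all other coordinates have sum below $0.9n$, except with probability $2^Ke^{-0.045n}\le0.01$. A protocol for \selection{} would therefore identify the target with probability at least $0.98$, contradicting~\eqref{eq:halves}.
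\end{proof}

\section{Interactive Protocols with Central Accuracy}\label{sec:ub}

\subsection{A Protocol at the Threshold}

Randomized response publishes all but about $H_\eps n$ bits of the dataset. The missing bits can be compressed by a linear hash, as in Slepian--Wolf coding~\cite{SW73}, and delivered to one user by a single secure summation.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Rounding $f$ down preserves sensitivity one, so we may assume that $f$ takes integer values. By continuity, there are constants $\eps'\in(0,\eps)$ and $\rho>0$ such that $p=1/(1+e^{\eps'})$ satisfies
\[
p+\rho<1/2\qquad\text{and}\qquad h(p+\rho)+3\rho<(1+\eta)H_\eps .
\]
Let $q=2^{\lceil(h(p+\rho)+\rho)n\rceil}$. The public coins are uniform elements $a_1,\dots,a_n\in\Z_q$.

\paragraph{The Protocol.}
\begin{enumerate}
\item User $i$ draws a bit $b_i$ with mean $p$, and sends $y_i=x_i\oplus b_i$ as a signed message. User $1$ also draws a uniform $R\in\Z_q$. In the same round, the users run the protocol of Lemma~\ref{lem:ikos} with $\sigma=\rho n$, on the inputs $v_1=a_1b_1+R$ and $v_i=a_ib_i$ for $i>1$.
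\item User $1$ recovers the hash $\sum_ia_ib_i$. It finds the first $\hat b\in\{0,1\}^n$ of weight at most $(p+\rho)n$ with the same hash, or sets $\hat b=0$ if there is none. It then sends $f(y\oplus\hat b)+Z$ as a signed message, where $\Pr[Z=z]\propto e^{-(\eps-\eps')|z|}$ for $z\in\Z$. This number is the output.
\end{enumerate}
The number of anonymous messages per user is $(h(p+\rho)+3\rho+o(1))\,n/\log n$, as required.

\paragraph{Accuracy Analysis.} The weight of $b$ exceeds $(p+\rho)n$ with probability at most $e^{-2\rho^2n}$. Two distinct vectors in $\{0,1\}^n$ have the same hash with probability $1/q$, and there are at most $2^{h(p+\rho)n}$ candidates for $\hat b$. So $\hat b=b$ except with probability $2^{-\Omega(n)}$, and in that case the output is $f(x)+Z$.

\paragraph{Privacy Analysis.} Replace the last message by $f(x)+Z$. Then, conditioned on $(a,b,R,Z)$, replace the summation transcript by one for the inputs $(\sum_iv_i,0,\dots,0)$. These two changes move the transcript by $2^{-\Omega(n)}$ in total variation distance.

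Because of $R$, the sum $\sum_iv_i$ is uniform and independent of $(a,b,Z)$. The modified transcript is therefore a post-processing of $(y,f(x)+Z)$, which is $(\eps,0)$-DP by composition. Hence the real transcript is $(\eps,2^{-\Omega(n)})$-DP.
\end{proof}

The same masked summation gives a learner. Encode a dataset of $n=\Theta(K/\eps)$ examples as an $n$-digit number in base $2d$, with each user contributing one digit. User $1$ recovers this number and announces the output of the central learner of~\cite{KLNRS11}. With $q=(2d)^n$ and $\sigma=n$, this takes $O(K\log d/\eps)$ messages per user and has $\delta=2^{-\Omega(n)}$.

\subsection{Functions with Small Circuits}

\begin{prop}\label{prop:circuits}
Let $\eps\in(0,1]$, and let $f\colon\{0,1\}^n\to\{0,\dots,n\}$ have sensitivity one and a Boolean circuit of fan-in two and size $s\ge n$. Then $f$ is computed with error $O(1/\eps)$ by an $(\eps,0)$-DP protocol with $O((s/n+\log n)\log s)$ messages per user.
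\end{prop}

\begin{proof}
At the cost of a constant factor in size, we may assume that the fan-out is at most two. Assign each input to its owner, $O(s/n)$ gates to each user, and the $O(\log n)$ output wires to user $1$.

The two users at the ends of each wire agree on a key bit as in~\cite{IKOS06,BHNS20}. For $t=1,\dots,O(\log s)$, each of them anonymously sends a random bit tagged with the wire and with $t$. At the first $t$ where the two bits differ, the bit of the user at the tail of the wire is the key. Both users know it, and it is uniform given the transcript. With probability at most $0.001$ some wire gets no key, and the protocol aborts. This event does not depend on the data.

Otherwise the users evaluate the circuit, sending each wire value as a signed message masked by its key. User $1$ announces the result with discrete Laplace noise. The rest of the transcript is independent of the data and of the noise.
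\end{proof}

\begin{thebibliography}{AFN{\etalchar{+}}26}
\providecommand{\etalchar}[1]{$^{#1}$}
\small
\bibitem[AFN+26]{AFNNTZ26} H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
\bibitem[AFR85]{AFR85} N. Alon, P. Frankl, and V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.
\bibitem[BBGN19a]{BBGN19a} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.
\bibitem[BBGN19b]{BBGN19b} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim. Improved summation from shuffling. arXiv:1909.11225, 2019.
\bibitem[BCJM21]{BCJM21} V. Balcer, A. Cheu, M. Joseph, and J. Mao. Connecting robust shuffle privacy and pan-privacy. In \emph{SODA}, 2021.
\bibitem[BEGI25]{BEGI25} N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint 2025/1442, 2025.
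\bibitem[BEM+17]{BEM17} A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. In \emph{SOSP}, 2017.
\bibitem[BHNS20]{BHNS20} A. Beimel, I. Haitner, K. Nissim, and U. Stemmer. On the round complexity of the shuffle model. In \emph{TCC}, 2020.
\bibitem[BJPY18]{BJPY18} E. Boyle, A. Jain, M. Prabhakaran, and C.-H. Yu. The bottleneck complexity of secure multiparty computation. In \emph{ICALP}, 2018.
\bibitem[CCF02]{CCF02} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.
\bibitem[CGKM21]{CGKM21} L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi. On distributed differential privacy and counting distinct elements. In \emph{ITCS}, 2021. arXiv:2009.09604.
\bibitem[CSU+19]{CSUZZ19} A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.
\bibitem[CU21]{CU21} A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In \emph{STOC}, 2021.
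\bibitem[Cuf16]{Cuf16} P. Cuff. Soft covering with high probability. In \emph{ISIT}, 2016.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[EFM+19]{EFM19} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In \emph{SODA}, 2019.
\bibitem[GJ95]{GJ95} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[GMPV20]{GMPV20} B. Ghazi, P. Manurangsi, R. Pagh, and A. Velingker. Private aggregation from fewer anonymous messages. In \emph{EUROCRYPT}, 2020.
\bibitem[IKOS06]{IKOS06} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography from anonymity. In \emph{FOCS}, 2006.
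\bibitem[KLN+11]{KLNRS11} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3), 2011.
\bibitem[MMP+10]{MMPRTV10} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.
\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem[SW73]{SW73} D. Slepian and J. Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inf. Theory}, 19(4), 1973.
\bibitem[Vad17]{Vad17} S. Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.
\bibitem[War68]{War68} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem[Wyn75]{Wyn75} A. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inf. Theory}, 21(2), 1975.
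\end{thebibliography}

\appendix

\section{Upper Bounds with a Single Message}\label{app:single}

Let $\eps,\delta\in(0,1]$ and $L=\ln(2/\delta)$. In \emph{$B$-ary randomized response with rate $\gamma$}, each user holds one of $B$ symbols. It replaces this symbol by a uniformly random one with probability $\gamma$, and sends the result anonymously. By~\cite[Theorem 3.1]{BBGN19a}, there is an absolute constant $C_2$ such that this one-round protocol is $(\eps,\delta)$-DP whenever $\gamma n\ge C_2BL/\eps^2$.

\begin{prop}\label{prop:hist}
If $n\ge2C_2(d+1)L/\eps^2$, then every symmetric $f\colon\{0,\dots,d\}^n\to\R$ of sensitivity one is computed with error $O(d\sqrt L/\eps)$ by a one-round single-message $(\eps,\delta)$-DP protocol.
\end{prop}

For smaller $n$, a constant output has error at most $n=O(dL/\eps^2)$.

\begin{proof}
Use the rate $\gamma=C_2(d+1)L/(n\eps^2)\le1/2$. The variances of the $d+1$ received counts sum to at most $2\gamma n$. So the unbiased estimate of the histogram has expected $\ell_1$ error $O(\sqrt{d\gamma n})=O(d\sqrt L/\eps)$. Passing to the nearest valid histogram at most doubles this error. Output the value of $f$ on that histogram, and apply Markov's inequality.
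\end{proof}

\begin{prop}\label{prop:learner}
For $1\le K\le d$, every class of at most $2^K$ concepts over $[d]$ is learned by a one-round single-message public-coin $(\eps,\delta)$-DP protocol with $n=O(\sqrt{dKL}/\eps+KL/\eps^2)$ users.
\end{prop}

\begin{proof}
We apply randomized response to a count sketch~\cite{CCF02}. For large constants $C_3$ and $C_4$, set
\[
M=\min\big(d,\ \lceil C_3K+\eps\sqrt{dK/L}\,\rceil\big)\qquad\text{and}\qquad n=\lceil C_4ML/\eps^2\rceil .
\]
Then $n$ is as claimed, and $nM/d\ge C_4K/2$. Partition $[d]$ into blocks $B_1,\dots,B_M$ of size at most $2d/M$, and draw public uniform signs $s_1,\dots,s_d$. A user with example $(z,y)$ and $z\in B_j$ applies $2M$-ary randomized response with rate $1/2$ to the symbol $(j,s_z(-1)^y)$. This is $(\eps,\delta)$-DP for $C_4\ge4C_2$.

Let $Y_j$ be the sum of the signs received for block $j$. Let $S(\theta)_j=\sum_{z\in B_j}s_z(-1)^{\theta_z}$ and $\mu=n/(2d)$. Given the public signs, $\Ex Y=\mu S(\theta^*)$, where $\theta^*$ is the target. The output is a concept $\theta$ of the class that minimizes $\|Y-\mu S(\theta)\|_2$.

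Fix $\theta$ with $\dist(\theta,\theta^*)>d/10$, and let $\Delta=S(\theta)-S(\theta^*)$. If $M=d$, then $\|\Delta\|_2^2=\Omega(d)$ always. Otherwise, at least $M/40$ blocks contain at least $d/(20M)$ disagreements each. By the Paley--Zygmund inequality, each such block independently has $\Delta_j^2=\Omega(d/M)$ with constant probability. Hence $\|\Delta\|_2^2=\Omega(d)$, except with probability $e^{-\Omega(M)}\le e^{-\Omega(C_3K)}$.

Fix public signs for which this holds. The concept $\theta$ can be the output only if
\[
\langle Y-\Ex Y,\Delta\rangle\ge\mu\|\Delta\|_2^2/2 .
\]
The left side is a sum of $n$ independent centered terms. Each has variance at most $2\|\Delta\|_2^2/M$ and magnitude at most $8d/M$. By Bernstein's inequality, the event has probability $e^{-\Omega(nM/d)}\le e^{-\Omega(C_4K)}$. A union bound over the class completes the proof.
\end{proof}

\end{document}
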